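# Pairwise Support Vector Machines, Linear Programming, and the Quartic Cost of Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pairwise Support Vector Machine learns from all pairs of $m$ examples whether two examples share a class. Its training time has been observed to grow like $m^4$. We show that every linear feasibility problem of size $N$ can be encoded by only $O(\sqrt N\log N)$ examples, with entries in $\{-1,0,1\}$ and at most two examples per class. We also show that linear feasibility needs time $N^{2-o(1)}$ under the $k$-Cycle Hypothesis. Under this hypothesis, therefore, no algorithm decides in time $O(m^{4-\varepsilon})$ whether the training pairs are separable. The same bound holds for Mahalanobis metric learning and, for large penalty parameters, for approximate soft margin training with linear, polynomial, and Gaussian kernels. For sparse examples we prove, without any hypothesis, that multitape Turing machines need time almost quadratic in the input length.

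**Keywords.** Pairwise Support Vector Machines, Metric Learning, Linear Programming, Fine-Grained Complexity

**Mathematics Subject Classification:** 68Q17, 68T10, 90C05, 90C20

# 1 Introduction

A pairwise Support Vector Machine (SVM) receives two examples and decides whether they share a class. It can thus be applied to classes that were absent from training, as face and speaker verification require. The price is the training time. Brunner et al. [2011] point out that $m$ examples give about $m^2/2$ pairs, on which sequential minimal optimization [Platt, 1999] empirically takes time of order $m^4$. Even with their caching technique, they could use only 2 million of about 50 million pairs of a face database.

There are good reasons to blame the exponent four on the solver. The pairwise kernel matrix has a Kronecker structure and can be multiplied with a vector in $O(m^3)$ operations [Airola and Pahikkala, 2018]. Moreover, if the classes are small, most pairs can be discarded in practice [Cumani and Laface, 2014]. The closest lower bound is due to Backurs et al. [2017]. Under the Strong Exponential Time Hypothesis, accurate training of a Gaussian SVM needs almost quadratic time in the number of training points. Their proof uses freely chosen points and the cost of kernel sums, so it does not apply to the pairs of $m$ examples. We know of no earlier lower bound above $m^2$ for pairwise SVMs.

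We show that the structure of pairs does not help in the worst case. A pairwise SVM on $m$ examples can express an arbitrary linear feasibility problem of size $m^2/\log^2m$. This holds although all pairs are used, their labels come from actual classes, and no class has more than two examples. Completeness results of a similar spirit are known for structured linear systems [Kyng and Zhang, 2017] and for two-commodity flows [Ding et al., 2022]. The new feature here is the square root in the number of examples.

To obtain a time bound, we prove an almost quadratic conditional lower bound for sparse linear feasibility, which appears to be new as well. Together, the two results give a quartic bound for exact training. For polynomially bounded penalty parameters, even approximate subquartic training would solve all polynomially bounded sparse linear programs to inverse polynomial accuracy in subquadratic time. No such algorithm is known to us, even for linear systems [see Cohen et al., 2021, Peng and Vempala, 2021].

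Section 2 fixes the notation and prepares systems of inequalities. Subsection 3.1 rewrites these systems by means of bilinear constraints, and Subsection 3.2 turns the constraints into examples and classes. The lower bounds are proved in Section 4, and their limits are discussed in Section 5.

# 2 Pairwise Classification and Linear Inequalities

Let examples $x_1,\dots,x_m\in\mathbb R^n$ be divided into classes. We put $y_{ij}:=1$ if $x_i,x_j$ share a class (a *positive pair*) and $y_{ij}:=-1$ otherwise (a *negative pair*). All pairs with $i\le j$ are used for training.

Let $\phi$ be the feature map of a standard kernel, with $\phi(x)=x$ for the linear one. We treat the four pairwise kernels $K_{TL},K_{ML},K_{TM},K_{DS}$ of Brunner et al. [2011]. Their decision functions have the form

$$f(x,x')=\langle\phi(x),F\phi(x')\rangle+\tfrac12\big\langle\phi(x)-\phi(x'),G(\phi(x)-\phi(x'))\big\rangle+\tfrac1{\sqrt2}\langle\xi,\phi(x)+\phi(x')\rangle+b \tag{1}$$

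with symmetric Hilbert–Schmidt operators $F,G$. Besides the bias $b$, the kernel $K_{TL}$ uses $F$, $K_{ML}$ uses $G$, $K_{TM}$ uses $F$ and $G$, and $K_{DS}$ uses $G$ and $\xi$. With $\|f\|^2:=\|F\|_{HS}^2+\|G\|_{HS}^2+\|\xi\|^2$, the training problem is

$$\tfrac12\|f\|^2+C\sum_{i\le j}\max\{0,\,1-y_{ij}f(x_i,x_j)\}\longrightarrow\min_f. \tag{2}$$

The training set is *separable* if some $f$ satisfies $y_{ij}f(x_i,x_j)\ge1$ for all pairs, that is, if the hard margin problem is feasible. It is *metrically separable* if there are a positive semidefinite quadratic form $Q$ and a number $b$ with $y_{ij}(b-Q(x_i-x_j))>0$ for all pairs. This is the feasibility problem of Mahalanobis metric learning.

The terms of (1) that depend on only one argument cancel in

$$f(x,x')+f(\bar x,\bar x')-f(x,\bar x')-f(\bar x,x')=\big\langle\phi(x)-\phi(\bar x),(F-G)(\phi(x')-\phi(\bar x'))\big\rangle. \tag{3}$$

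We call a symmetric bilinear form $B$ on $\mathbb R^n$ *consistent* if $B(x-\bar x,x'-\bar x')>0$ whenever $x,x'$ lie in one class and $\bar x,\bar x'$ lie in another. Here $x=x'$ and $\bar x=\bar x'$ are allowed. By (3), separability with the linear standard kernel yields a consistent form for each of the four pairwise kernels.

Systems of linear inequalities have integer data and are given by their nonzero entries, with no zero rows or columns. The *size* of a system is the total number of binary digits of these entries. A *strict system* has the form $Ax>0$. An *$R$-solution* of it satisfies $Ax\ge\mathbf 1$ and $\|x\|_\infty\le R$.

A strict system $\Sigma'$ *encodes* a strict system $\Sigma$ of size $N$ if two conditions hold. Firstly, the variables of $\Sigma$ are among those of $\Sigma'$, and every solution of $\Sigma'$ restricts to one of $\Sigma$. Secondly, if $\Sigma$ has an $R$-solution and its coefficients are bounded by $R\ge2$, then $\Sigma'$ has an $(NR)^{O(1)}$-solution. In particular, both systems are solvable or neither is.

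Unless stated otherwise, time refers to a random access machine with words of logarithmic length, and $\tilde O$ hides polylogarithmic factors.

**Lemma 1.**

*(a) From a system $Ax\ge d$ of size $N$ one can compute in time $O(N)$ a strict system of size $O(N)$ that is solvable if and only if $Ax\ge d$ is feasible.*

*(b) A solvable strict system of size $N$ has a $4^N$-solution.*

*(c) A strict system of size $N$ can be encoded in time $O(N)$ by one with $O(N)$ rows and columns, entries in $\{-1,0,1\}$, and at most three nonzero entries in each row and column.*

*Proof.* (a) Each minor of $(A\ d)$ is bounded by $\prod(1+|a|)\le2^N$, where $a$ runs through the entries. Consider

$$Ax-td+\eta\mathbf 1>0,\qquad\eta>0,\qquad t-4^N\eta>0 .$$

A feasible $x$ gives a solution with $t=1$ and small $\eta$. If there is no feasible $x$, then $\{y\ge0\mid A^\top y=0,\ d^\top y=1\}$ has a vertex $y$ by Farkas' lemma. Cramer's rule gives $\mathbf 1^\top y\le N2^N\le4^N$. Multiplying the first inequality by $y^\top$ yields $4^N\eta>t$, so there is no solution.

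(b) Apply Cramer's rule to a minimal face of $\{x\mid Ax\ge\mathbf 1\}$.

(c) By doubling and adding, $Ax$ can be computed from the inputs $\pm x_v$ with $O(N)$ additions. Insert copy gates so that each gate is used at most twice, outputs included, and each addition has two different operands. Take a variable $g$ for every gate. Demand $g<\pm x_v$ for an input, $g<g'$ for a copy, $g<g'+g''$ for an addition, and also $g>0$ for an output. In any solution each gate lies below its exact value. Hence $Ax>0$.

Conversely, let $x$ be an $R$-solution. Start from $\lambda x$ and put each gate one below its bound. A gate then falls short of its exact value by the number of paths that end in it. At most $NR$ such paths start at inputs, and hence at most $NR$ start at any given gate. The deficit is therefore $O(N^2R)$, and some $\lambda=O(N^2R)$ suffices. □

# 3 Encoding Linear Programs by Few Examples

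## 3.1 Rectangle Systems

A *rectangle system* has a matrix $W\in\mathbb R^{p\times q}$ of variables and a list of nonempty *rectangles* $U\times V$, where $U\subseteq\{-1,0,1\}^p$ and $V\subseteq\{-1,0,1\}^q$. For each rectangle it demands

$$u^\top Wv>0\qquad\text{for all }u\in U,\ v\in V .$$

Its *width* $L$ is the sum of $|U|+|V|$ over all rectangles. The width will determine the number of examples, while the number of inequalities may be of order $L^2$.

Let $s=2^h$. An *array* is an $s\times s$ matrix of variables, indexed by the *grid points* $e=(i,j)\in\{0,1\}^h\times\{0,1\}^h$. A *grid constraint* has the form

$$\sum_{l=1}^r\sigma_lY_l(e\oplus e_l)>0\qquad\text{for all }e, \tag{4}$$

with $r\le6$, signs $\sigma_l$, arrays $Y_l$, and offsets $e_l=(i_l,j_l)$. Here $\oplus$ is bitwise addition modulo two.

Grid constraints can be written as rectangles. Let $W$ have two block columns of width $s$, and store each array in its own block row of the first block column. For each term of (4) take a new block row, with blocks $Y_l'$ and $Y_l''$. Demand for all $i,j$ that

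$$\sigma_lY_l(i\oplus i_l,j)>Y_l'(i,j),\qquad Y_l'(i,j\oplus j_l)>Y_l''(i,j),\qquad\sum_lY_l''(i,j)>0. \tag{5}$$

Each of these $2r+1$ families is a rectangle with $|U|=|V|=s$, whose vectors have at most six nonzero entries. Clearly (5) implies (4). Conversely, if the left-hand side of (4) is at least $13$, then (5) can be satisfied with slack one.

A *masked* grid constraint has $r\le5$ and is imposed only for $e$ in a given set $S$. We replace it by a grid constraint with the additional term $M(e)$, where $M$ is a new array subject to

$$M(e)<0\qquad\text{for all }e\in S. \tag{6}$$

This gives an equivalent system, because $M$ may be large outside $S$.

To express arbitrary systems we use a routing network, as is customary in the construction of short proofs [Polishchuk and Spielman, 1994]. By Beneš [1964] and Waksman [1968], every permutation of $\{0,1\}^{2h}$ is a product $\tau_1\circ\dots\circ\tau_{4h-1}$. Each $\tau_t$ flips one fixed bit on some set of points and leaves the other points fixed. The factors can be found in time $O(s^2h)$.

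**Lemma 2.** *A strict system of size $N\ge2$ can be encoded in time $O(N\log^2N)$ by a rectangle system of width $L=\Theta(\sqrt N\log N)$ with $p+q\le L$.*

*Proof.* Let $A'$ be the matrix from Lemma 1(c). Choose $s^2=\Theta(N)$ so that its variables fit into one array $X$ and its rows can be indexed by a set $S_*$ of grid points.

Each nonzero entry of $A'$ shares a row or column with at most four others. A greedy coloring therefore splits the nonzero entries into five partial permutation patterns. Completing these, we obtain permutations $\pi_l$ and functions $\epsilon_l$ with values in $\{-1,0,1\}$ such that

$$(A'X)(e)=\sum_{l=1}^5\epsilon_l(\pi_l(e))\,X(\pi_l(e))\qquad\text{for }e\in S_*.$$

Factor $\pi_l=\tau^l_1\circ\dots\circ\tau^l_{4h-1}$ as above. With new arrays $Y^l_t$, demand

$$Y^l_0(e)<\epsilon_l(e)X(e),\qquad Y^l_t(e)<Y^l_{t-1}(\tau^l_t(e)),\qquad\sum_{l=1}^5Y^l_{4h-1}(e)>0, \tag{7}$$

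where the last inequality is imposed only on $S_*$. These inequalities imply $A'X>0$. Conversely, multiply an $R$-solution by $20h+1$ and put each $Y^l_t$ one below its bound. Then (7) holds with slack one.

Distinguishing the values of $\epsilon_l(e)$, and whether $\tau^l_t$ moves $e$, turns (7) into $\Theta(h)$ masked grid constraints. It remains to express (6) by rectangles. In the first block column, take a new array $P$ and one new row with entries $\delta_j$. Demand for all $i,j$ that

$$P(i,j)-\delta_j-M(i,j)>0,\qquad P(i,j)>0,\qquad\delta_j-\sum_{i':(i',j)\in S}P(i',j)>0. \tag{8}$$

The first two families are rectangles with $|U|=|V|=s$. The third consists of $s$ rectangles with $|U|=|V|=1$. For $(i,j)\in S$ they give $M(i,j)<P(i,j)-\delta_j<0$, which is (6).

For the converse, multiply the above solution of (7) by $s+14$. Put $M:=-(s+1)$ on $S$, and choose $M$ outside $S$ so that the left-hand side of (4) is at least $13$ everywhere. Put $\delta_j:=s+1$, $P:=1$ on $S$, and $P:=|M|+s+2$ elsewhere. Then (8) holds with slack one, and so can (5). Unused entries of $W$ are set to zero, and all values are polynomially bounded.

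Each masked constraint contributes $\Theta(s)$ to the width. Counting the blocks in (5) and (8) gives $p+q\le L$. □

## 3.2 Examples and Classes

Fix a rectangle system of width $L\ge p+q$. We enlarge $\mathbb R^p\times\mathbb R^q$ by two new unit vectors $w_1,w_2$, and by a new unit vector $t_u$ or $t_v$ for each occurrence of a vector in a side $U$ or $V$. Call the resulting space $Z$. For each rectangle and each choice of signs $\alpha,\beta$, define

$$D:=\{(u,0)+\alpha t_u\mid u\in U\}\ \cup\ \{(0,-v)+\beta t_v\mid v\in V\}.$$

We speak of the left and the right part of $D$. Suppose that a symmetric bilinear form $B$ satisfies

$$B(z,z')<0\quad\text{whenever $z$ is in the left and $z'$ is in the right part of the same set }D. \tag{9}$$

Summing over $\alpha$ and $\beta$ gives $B((u,0),(0,v))>0$. Hence the block of $B$ that couples $\mathbb R^p$ with $\mathbb R^q$ solves the rectangle system.

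Our training sets consist of *clusters*. A cluster $g$ has its own new unit vector $o_g$ and a set of *displacements* $z\in Z$. Its examples are the vectors $o_g+z$. Examples from different clusters always belong to different classes.

**Lemma 3.** *In time $O(L^2)$ one can construct $m=28L$ examples in $\{-1,0,1\}^n$, with $n\le m$ and at most two examples per class, such that the following holds.*

*(a) Every consistent form satisfies (9).*

*(b) If the rectangle system has an $R$-solution, then the training set is separable with the linear standard kernel. This is possible both with $F,b$ alone and with $G,b$ alone, and with $\|f\|\le(LR)^{O(1)}$.*

*Proof.* We use two kinds of clusters.

1. For each set $D$ there is a cluster with displacements $D$. Each of its examples forms a class of its own.
2. For each of the $2L$ vectors $z$ occurring in the sets $D$, and each of the four choices of signs, there is a cluster with displacements $0$, $z\pm w_1$, and $-z\pm w_2$. The first example forms one class, and the other two form another.

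This gives $4L+24L$ examples in at most $10L$ clusters, so $n\le12L+2\le m$.

(a) For a cluster of the second kind, consistency gives $B(z\pm w_1,-z\pm w_2)>0$. Summing over the four choices of signs yields $B(z,z)<0$. For distinct $z,z'\in D$, consistency gives $B(z-z',z-z')>0$. Thus

$$2B(z,z')<B(z,z)+B(z',z')<0.$$

(b) Let $W$ be an $R$-solution. Define a symmetric bilinear form $B$ on $Z$ by

$$B((u,0),(0,v)):=3u^\top Wv,\qquad B(t,t):=-2,\qquad B(t,t'):=-3,\qquad B(w_i,w_i):=4 .$$

Here $t,t'$ are distinct new unit vectors attached to the same side of the same rectangle. All other matrix entries of $B$ are zero. Write $Q(z):=B(z,z)$.

For distinct $z,z'\in D$ we have $Q(z)=-2$ and $B(z,z')\le-3$, so $Q(z-z')\ge2$. Moreover, $Q(\pm z\pm w_i)=2$ and $Q(2z\pm w_1\pm w_2)=0$. Within each cluster, therefore, $1-Q(x-x')$ equals $1$ on positive pairs and is at most $-1$ on negative pairs.

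Extend $B$ by making each $o_g$ orthogonal to all other coordinates, with $Q(o_g):=\Lambda$. For a sufficiently large $\Lambda=(LR)^{O(1)}$, pairs from different clusters satisfy $Q(x-x')\ge2$ as well. Then $f(x,x'):=1-Q(x-x')$ separates and uses only $G$ and $b$.

For the second function, choose for each cluster an affine function $a_g$ on $Z$ that equals $\frac12-Q$ on its displacements. For the first kind, the constant $\frac52$ does this. For the second kind, take $\frac12$ minus twice the suitably signed coordinates along $w_1$ and $w_2$. Define a symmetric bilinear form $f$ by $f:=2B$ on $Z$ and

$$f(o_g,z):=a_g(z)-a_g(0),\qquad f(o_g,o_g):=2a_g(0),\qquad f(o_g,o_{g'}):=-\Lambda\quad(g\ne g').$$

Within a cluster,

$$f(o_g+z,o_g+z')=2B(z,z')+a_g(z)+a_g(z')=1-Q(z-z').$$

Across clusters, $f\le-1$ for a sufficiently large $\Lambda=(LR)^{O(1)}$. This function uses only $F$. □

The form $Q$ above is indefinite. For metric learning we change the small clusters.

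**Lemma 4.** *In time $O(L^2)$ one can construct $m=20L+3$ examples in $\{0,\pm1,\pm2\}^n$, with $n\le m$ and at most two examples per class, that are metrically separable if and only if the rectangle system is solvable.*

*Proof.* Take a cluster with displacements $2D$ for each $D$, and one with displacements $0,2w_1,2w_2$. In these clusters each example forms its own class. For each $z$ occurring in the sets $D$ and each choice of signs, add a cluster with displacements $0$ and $2z\pm w_1\pm w_2$, forming a single class.

Let $Q$ and $b$ separate, and let $B$ be the bilinear form of $Q$. Then $Q(w_i)>b/4$. Averaging over the signs gives $4Q(z)+Q(w_1)+Q(w_2)<b$, so $4Q(z)<b/2$. Now $Q(2z-2z')>b$ implies (9).

Conversely, let $W$ satisfy all inequalities with slack one. On $\mathbb R^p\times\mathbb R^q$, let $B$ have the off-diagonal block $W$ and the diagonal blocks $\|W\|_{HS}I$. This matrix is positive semidefinite. For each side of a rectangle, choose the block of its vectors $t$ so that $Q(z)=\Lambda$ and $B(z,z')=-1$ for distinct $z,z'$ in the corresponding part of $D$. For large $\Lambda$ these blocks are diagonally dominant. Put $Q(w_i):=2\Lambda+2$, make all $Q(o_g)$ large, and set the remaining entries to zero.

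Then $Q$ is positive semidefinite. Its value is at most $8\Lambda+4$ on differences of positive pairs and at least $8\Lambda+8$ on differences of negative pairs. □

Lemmas 1 to 4 together prove the first main result.

**Theorem 5.** *From a system $Ax\ge d$ of size $N$ one can compute in time $O(N\log^2N)$ a training set of $m=O(\sqrt N\log N)$ examples in $\{-1,0,1\}^n$, with $n\le m$ and at most two examples per class, that has the following property. For each of $K_{TL},K_{ML},K_{TM},K_{DS}$ with the linear standard kernel, it is separable if and only if $Ax\ge d$ is feasible. The same holds for metric separability, with entries in $\{0,\pm1,\pm2\}$.*

**Remark 6.** The construction also limits the subsampling of negative pairs. For $W\in\mathbb R^{2s\times s}$ consider the closed chain

$$W_{1,j}<W_{2,j}<\dots<W_{s,j}<W_{s+j,j}<W_{s+j,j+1}<W_{1,j+1}\qquad(j=1,\dots,s),$$

with column indices taken modulo $s$. This is an unsolvable rectangle system of width $O(s)$, and it becomes solvable if any one inequality is omitted. The proof of Lemma 3(b) uses each inequality only for its own four negative pairs. Hence every nonseparable subset of the pairs contains $\Omega(m^2)$ negative pairs, although there are only $O(m)$ positive ones.

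# 4 Lower Bounds on the Training Time

## 4.1 Linear Programs and Hard Margins

The *$k$-Cycle Hypothesis* [Ancona et al., 2019] states that for every $\varepsilon>0$ there is a $k$ such that no algorithm detects a cycle of length $k$ in a directed graph with $E$ edges in time $O(E^{2-\varepsilon})$. The exponents of the known algorithms tend to two as $k$ grows, even if the matrix multiplication exponent $\omega$ equals two [Dalirrooyfard et al., 2019].

The next proof places the number of cycles in a middle digit of one large integer and extracts this digit by a linear program. The idea of matching the two ends of a walk by complementary delays comes from Potechin and Shallit [2020]. Folding by linear inequalities appears in Ben-Tal and Nemirovski [2001].

**Theorem 7.** *Let $0<\varepsilon<1$. If feasibility of systems of size $N$ can be decided in time $\tilde O(N^{2-\varepsilon})$, then for every fixed $k$, directed $k$-cycles can be detected in time $\tilde O(E^{2-\varepsilon})$.*

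*Proof.* Let the vertices be $1,\dots,\nu$ with $\nu\le2E$. Color coding [Alon et al., 1995] provides, in almost linear time, $O(\log\nu)$ colorings by residues modulo $k$ such that every $k$-cycle is colored $0,1,\dots,k-1$ in this order by one of them. For each coloring, keep only the edges along which the color increases by one. Let $\Gamma$ be the resulting adjacency matrix. Closed walks of length $k$ are now cycles, so it suffices to test whether $\operatorname{tr}\Gamma^k>0$.

Choose $\beta=2^w\ge4\nu^{k+1}$ with $w=O(\log\nu)$, and put

$$z_0:=\sum_{i,j=1}^\nu(\Gamma^k)_{ij}\,\beta^{\nu-i+j}.$$

The entries of $\Gamma^k$ sum to at most $\beta/4$, so $0\le z_0\le\beta^{2\nu}$. The terms with $j>i$ are multiples of $\beta^{\nu+1}$. The other terms have a sum $\rho\le\beta^{\nu+1}/4$, and

$$0\le\rho-\beta^\nu\operatorname{tr}\Gamma^k\le\beta^\nu/4 .$$

Thus $\rho$ is the distance from $z_0$ to $\beta^{\nu+1}\mathbb Z$, and $\operatorname{tr}\Gamma^k>0$ holds if and only if $\rho\ge\beta^\nu$.

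The number $z_0$ is determined by the linear equations

$$p_0=1,\quad p_t=2p_{t-1},\qquad v^0_j=p_{wj},\quad v^l=\Gamma v^{l-1},\qquad q_0=0,\quad q_i=\beta q_{i-1}+v^k_i,\qquad z_0=q_\nu,$$

where $t\le2w\nu$, $l\le k$, and $i,j\le\nu$. Their size is $O(E\log E)$. With $T:=w(\nu-1)+1$, add the inequalities

$$z_t\le z_{t-1},\qquad z_t\le p_{2w\nu+1-t}-z_{t-1}\qquad(t=1,\dots,T) \tag{10}$$

and maximize $\sum_{t=1}^T2^{T-t}z_t$. Horner's rule expresses this objective by further equations of size $O(T)$.

Let $z^*$ be the point at which each $z_t$ equals the smaller of its two bounds. By induction,

$$0\le z_t^*\le2^{2w\nu-t}\qquad\text{and}\qquad z_t^*\equiv\pm z_0\pmod{\beta^{\nu+1}}.$$

For $t=T$ the upper bound is $\beta^{\nu+1}/2$. Hence $z_T^*=\rho$.

For any feasible $z$, let $\sigma_t\ge0$ be the smaller of the two slacks in (10). The smaller bound is a $1$-Lipschitz function of $z_{t-1}$. It follows that $|z_t-z_t^*|\le\sigma_1+\dots+\sigma_t$ and $z_t-z_t^*\le\sigma_1+\dots+\sigma_{t-1}-\sigma_t$. Therefore

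$$\sum_t2^{T-t}(z_t-z^*_t)\le\sum_t\sigma_t\Big(\sum_{t<t'\le T}2^{T-t'}-2^{T-t}\Big)=-\sum_t\sigma_t ,$$

so $z^*$ is the unique maximizer.

Write the whole program as $\max\{c^\top x\mid Ax\le d\}$. By duality, the system

$$Ax\le d,\qquad y\ge0,\qquad A^\top y=c,\qquad c^\top x\ge d^\top y,\qquad z_T\ge p_{w\nu}$$

is feasible if and only if $\rho\ge\beta^\nu$. It has size $O(E\log E)$ and can be written down in almost linear time. □

**Theorem 8.** *Assume the $k$-Cycle Hypothesis and let $\varepsilon>0$. For each of the four pairwise kernels with the linear standard kernel, separability cannot be decided in time $O(m^{4-\varepsilon})$. The same holds for metric separability. Both statements hold even if $n\le m$, all entries lie in $\{0,\pm1,\pm2\}$, and each class has at most two examples.*

*Proof.* We may assume $\varepsilon<1$. By Theorem 5, such an algorithm would decide feasibility in time $\tilde O(N^{2-\varepsilon/2})$. Theorem 7 then contradicts the hypothesis. □

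## 4.2 Soft Margins and Nonlinear Standard Kernels

The polynomial kernel $(1+\gamma\langle x,x'\rangle)^a$ of fixed degree $a$ and the Gaussian kernel $\exp(-\gamma\|x-x'\|^2)$ have the feature maps

$$\bigoplus_{l=0}^a\binom al^{1/2}\gamma^{l/2}x^{\otimes l}\qquad\text{and}\qquad e^{-\gamma\|x\|^2}\bigoplus_{l\ge0}\frac{(2\gamma)^{l/2}}{\sqrt{l!}}\,x^{\otimes l}.$$

Put $\theta^2:=a\gamma$ or $\theta^2:=2\gamma$, respectively. Let $J$ embed $\mathbb R^n$ isometrically as the summand $l=1$. Comparison with the exponential series gives

$$\phi(x)=\phi(0)+\theta Jx+r(x),\qquad J^*\phi(0)=0,\qquad\|r(x)\|\le2\theta^2\|x\|^2\quad\text{if }\theta\|x\|\le1. \tag{11}$$

For the linear kernel we put $\theta:=1$, $J:=I$, and $r:=0$.

**Lemma 9.** *Let the examples lie in $\{-1,0,1\}^n$ and let $\kappa\ge1$. In the nonlinear cases assume $\theta\le1/(200\kappa n^{3/2})$. Put $H:=2\kappa^2/\theta^4$ and $C:=4H$.*

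*(a) If separating functions as in Lemma 3(b) exist with norm at most $\kappa$, then the optimal value of (2) is at most $H$.*

*(b) If $f$ has objective value at most $2H$, then $B:=\theta^2J^*(F-G)J$ satisfies all consistency inequalities with slack one.*

*Proof.* All error terms below vanish in the linear case.

(a) Let $f_0$ be whichever of the two functions fits the pairwise kernel. Put $\tilde x:=\theta^{-1}J^*\phi(x)$. By (11), $\|\tilde x-x\|\le2\theta n$ for each example. Hence

$$|f_0(\tilde x,\tilde x')-f_0(x,x')|\le16\kappa\theta n^{3/2}\le\tfrac12 .$$

The function $f(x,x'):=2f_0(\tilde x,\tilde x')$ thus has no loss. It has the form (1) with $\|f\|\le2\kappa/\theta^2$.

(b) Each loss term is at most $\frac12$. For the quadruples in the definition of consistency, the left-hand side of (3) is therefore at least $2$. Moreover, $\|F-G\|\le\sqrt2\|f\|\le4\kappa/\theta^2$.

By (11), $\phi(x)-\phi(\bar x)$ is the sum of $\theta J(x-\bar x)$, which has norm at most $2\theta\sqrt n$, and a vector of norm at most $4\theta^2n$. Thus the right-hand side of (3) differs from $B(x-\bar x,x'-\bar x')$ by at most $128\kappa\theta n^{3/2}<1$. □

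**Theorem 10.** *Fix one of the four pairwise kernels and a linear, polynomial, or Gaussian standard kernel. Let $0<\varepsilon<1$. Consider examples in $\{-1,0,1\}^n$ with $n\le m$ and at most two examples per class.*

*(a) Let $C$ and $\gamma$ be rational inputs with $O(m^2)$ digits. Under the $k$-Cycle Hypothesis, no algorithm computes in time $O(m^{4-\varepsilon})$ a number between the optimal value of (2) and twice this value.*

*(b) Suppose that, whenever $C$ and $1/\gamma$ are polynomially bounded in $m$, a function with at most twice the optimal value can be found in time $O(m^{4-\varepsilon})$, as a kernel expansion with coefficients of polylogarithmic length. Let $c\in\mathbb N$ be fixed. Let $Ax\ge d$ have size $N$, with its entries and one of its solutions bounded by $N^c$. Then a point with $Ax\ge d-N^{-c}\mathbf 1$ can be found in time $\tilde O(N^{2-\varepsilon/2})$.*

*Proof.* (a) Apply Lemmas 1 to 3 to a system of size $N$. If the system is feasible, the assumption of Lemma 9(a) holds with a known $\kappa=2^{O(N)}$. Choose $\gamma$ and $C$ as in Lemma 9. They have $O(N)=O(m^2)$ digits.

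For a feasible system the computed number is at most $2H$. For an infeasible system it exceeds $2H$, by Lemmas 9(b) and 3(a). Theorem 7 now applies.

(b) The strict system

$$N^c(Ax-td)+t\mathbf 1>0,\qquad t>0$$

has size $O(N\log N)$ and a polynomially bounded solution with slack one. Any solution yields the required point $x/t$. Apply Lemmas 2, 3, and 9, this time with polynomially bounded $\kappa$, $1/\gamma$, and $C$.

For the returned function, $F-G$ is a known linear combination of the operators $\phi(x_i)\otimes\phi(x_j)$. Each $J^*\phi(x_i)$ is an explicit multiple of $x_i$. Two matrix multiplications therefore give the entries of $B$ to within $1/(8n^2)$ in time $\tilde O(m^3)$. This changes each consistency inequality by at most $\frac12$. The rounded form is thus consistent, and a solution can be read from its entries. □

## 4.3 Sparse Examples

If each example has a bounded number of nonzero entries, a training set can be written with $O(m\log m)$ bits. One might then hope to avoid the quadratic number of pairs altogether. We exclude this by means of the time hierarchy theorem, as Adachi et al. [1984] did for certain games. The simulation of circuits by linear inequalities goes back to Dobkin et al. [1979].

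We use two classical facts on multitape Turing machines. Firstly, some language is decidable in time $O(\ell^2)$ on inputs of length $\ell$, but not in time $O(\ell^{2-\varepsilon})$ for any $\varepsilon>0$ [Hennie and Stearns, 1966]. Secondly, such a language has circuits of fan-in two with $\tilde O(\ell^2)$ gates, in which the type and the operands of a gate can be computed from its index and $\ell$ in polylogarithmic time [Pippenger and Fischer, 1979; for the uniformity see Fortnow et al., 2005].

**Theorem 11.** *For each of the four pairwise kernels with the linear standard kernel, and each $\varepsilon>0$, no deterministic multitape Turing machine decides separability in time $O(m^{2-\varepsilon})$. The same holds for metric separability. Both statements hold under the restrictions of Theorem 8, even if each example is given as a list of a bounded number of nonzero entries.*

*Proof.* We reduce the above language, in time $\tilde O(\ell)$, to a rectangle system of width $\tilde O(\ell)$ whose vectors have boundedly many nonzero entries. Lemmas 3 and 4 add at most four nonzero entries to each vector, and in list form they take almost linear time. The theorem then follows.

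*The inequalities.* Keeping each gate together with its negation makes the circuit monotone. Pad it with constant gates, so that the points $(g,0),\dots,(g,3)$ of all gates $g$ fill a grid with $s=\tilde O(\ell)$. We call $(g,0)$ the output port of $g$. For an AND or OR gate, $(g,1)$ and $(g,2)$ are its input ports.

Order the grid points so that each output port is directly followed by the input ports that read it. Let $\pi(e)$ be the cyclic predecessor of $e$. For an array $X$, demand

- $X(e)<X(\pi(e))$ for each input port $e$,
- $X(g,0)<X(g,1)$ and $X(g,0)<X(g,2)$ for each AND gate,
- $X(g,0)<X(g,1)+X(g,2)$ for each OR gate,
- $X(g,0)<0$ for each false constant or literal, and $X(g,0)>0$ for the final gate.

By induction, every false gate has a negative value in any solution. Conversely, give true constants and literals the value $\Lambda$, and put all other ports in use one below their upper bounds. As $\Lambda\to\infty$, the values of false gates stay bounded and those of true gates tend to infinity. Thus the system is solvable if and only if the circuit accepts.

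The $O(\ell)$ inequalities for the literals and the final gate are rectangles with $|U|=|V|=1$. The other gate inequalities form a bounded number of masked grid constraints.

*The routing.* Call a set of grid points *simple* if it arises in polylogarithmically many steps from the sets on which one bit is fixed. The permitted steps are unions, intersections, complements, and translations by $\oplus$. Any function computable in polylogarithmic time can be applied pointwise by such steps. In particular, the masks just used and the set of input ports are simple. So are the bits of distinct keys that define the above order.

The sorting network of Batcher [1968] has $O(h^2)$ rounds, each of which compares points that differ in one fixed bit. On simple keys, the set of points exchanged in each round is simple. Hence the sorting permutation and its inverse are products of polylogarithmically many flips of one bit on simple sets. The same is true of the cyclic shift $e\mapsto e-1$, which sorts the keys $e+1\bmod s^2$.

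The permutation $\pi$ is this shift conjugated by the sorting permutation. A chain as in (7) therefore expresses the inequalities for the input ports by polylogarithmically many grid constraints with simple masks.

*The masks.* We replace (8), whose vectors are dense. By De Morgan's laws we may assume that no complements are used. Take an array $M_S$ for each intermediate set $S$. If $S$ is given by fixing one bit, then $M_S<0$ on $S$ is a rectangle. For the other sets demand

$$M_{S\cup S'}<M_S,\qquad M_{S\cup S'}<M_{S'},\qquad M_{S\cap S'}<M_S+M_{S'},\qquad M_{S\oplus e_0}(e)<M_S(e\oplus e_0).$$

These are grid constraints, and by induction they force $M_S<0$ on $S$. Also by induction, they have solutions in which every $M_S$ is arbitrarily close to zero on $S$ and arbitrarily large outside $S$. Hence $M_S$ can serve as the array in (6).

By (5), the polylogarithmically many grid constraints give the required sparse rectangle system, which can be listed in time $\tilde O(s)$. □

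# 5 Final Remarks

The pairs of $m$ examples are, up to logarithmic factors, as expressive as an arbitrary sparse linear program of size $m^2$. Under the $k$-Cycle Hypothesis, neither caching, nor the Kronecker structure, nor the removal of negative pairs can therefore lower the worst-case exponent of exact training below four.

The results have limits. Theorems 8 and 10(a) are conditional, and their instances may have exponentially small margins. They do not exclude fast approximate training for moderate $C$. For polynomially bounded $C$ we proved the reduction in Theorem 10(b), but no quartic bound under the $k$-Cycle Hypothesis. Theorem 11 is unconditional, but it concerns Turing machines and not random access machines. We do not claim a matching upper bound for exact training, and the kernel $K_{AT}$ of Brunner et al. [2011] is not covered.

The rectangle systems of Subsection 3.1 make no reference to SVMs. They may also yield lower bounds for other methods that fit a matrix through constraints of rank one.
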